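\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem,a4wide,hyperref}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\drho}{\mathrm{d}\rho}
\newcommand{\rti}{{}^{\rho}\widetilde{\R}}
\newcommand{\gsf}{{}^{\rho}\mathcal{GC}^{\infty}}

\begin{document}

\title[Exact thresholds for the weak Pontryagin principle for GF]{Logarithmic
and polylogarithmic thresholds for the weak Pontryagin principle for
generalized functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large the Lipschitz constant of the state equation can be in
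the weak Pontryagin principle of Frederico, Giordano, Bryzgalov and Lazo for
generalized smooth functions. We consider interior minimizers of free endpoint
problems in which every control has exactly one state. Let $\Lambda$ be the
Lipschitz constant times the length of the time interval, and let
$\ell=\log(\drho^{-1})$. If the order of growth of the $k$-th derivative of the
equation with respect to the state is at most linear in $k$, we prove the
principle whenever $\Lambda\le\ell^{N}$ for some $N$, far beyond the range of
Gr\"onwall's inequality. A planar system with cubic nonlinearity and quadratic
cost shows that no weaker bound suffices. Without the assumption on the
derivatives, the exact bound in dimension at least two is $\Lambda\le N\ell$.
In dimension one no bound is needed. In both counterexamples the global
minimizer is unique, the state and the cost are not H\"older continuous at it,
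and the adjoint equation has no solution.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction: well-posedness and first order conditions}

Hadamard asked of a mathematical model that its solution exist, be unique and
depend continuously on the data. Optimal control asks for more, because in
order to differentiate a cost one has to differentiate the state. For a smooth
ODE all these properties come together. This is no longer clear for models of
impacts, interfaces or switches written with nonlinear generalized functions.
There the Lipschitz constant can be an infinite number, and the exponential in
Gr\"onwall's inequality need not be a generalized number at all.

The customary remedy is a logarithmic bound. In Colombeau algebras, Kunzinger,
Oberguggenberger, Steinbauer and Vickers \cite[Thm.~3.1, 3.3]{KOSV} use it to
obtain both uniqueness and a generalized flow. Erlacher and Grosser
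\cite[Thm.~3.1, 3.8]{EG} show that existence only requires a bound on the vector
field, and again use logarithmic bounds for uniqueness and for dependence on
parameters. For \emph{generalized smooth functions} (GSF, see \cite{GKV}) there
is a Picard-Lindel\"of theorem, see \cite{LG} and \cite[Sec.~4]{BIG}. On this
basis Frederico, Giordano, Bryzgalov and Lazo \cite[Sec.~4]{FGBL} started the
theory of optimal control for GSF. They prove stability of order 1 and 2 of the
state, a formula for the first variation, and a weak Pontryagin maximum
principle. If $\Lambda$ denotes the Lipschitz constant of the state equation
times the length of the time interval, their stability theorem assumes
\begin{equation}\label{eq:log}
\exists N\in\N:\ \Lambda\le N\ell,\qquad\text{where }\ell:=\log(\drho^{-1}).
\end{equation}
They also assume throughout that $\Lambda^{n}\to0$ in the sharp topology, which
forces $\Lambda$ to be infinitesimal.

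These hypotheses play two roles. They give each control exactly one state, so
that the cost is a function of the control, and they make this function
differentiable. The first property is needed even to state the problem, and it
is easily lost beyond \eqref{eq:log}: the problem $\dot q=\ell^{2}q$, $q(0)=0$
is solved on $[0,1]$ both by $0$ and by $e^{\ell^{2}(t-1)}$. We therefore take it
for granted, call such problems \emph{well-posed}, and ask which bound on
$\Lambda$ is then really needed. We give the complete answer for interior
controls, i.e.\ those for which control and state stay away from the boundary of
their domains, and for the principle in the form of \cite{FGBL}, with free
endpoint and cost multiplier $1$. Let $d$ be the dimension of the state.
\begin{enumerate}
\item Assume that the equation has \emph{affine order}, i.e.\ that its $k$-th
derivatives with respect to the state are bounded by $\drho^{-ak}$ for a fixed
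$a$. Then the three results of \cite{FGBL} hold for all well-posed problems with
\[
\exists N\in\N:\ \Lambda\le\ell^{N}.
\]
If $d\ge2$, all three can fail under any bound which is not of this form, even
for equations that are cubic polynomials on the region visited by the states.
\item For arbitrary GSF and $d\ge2$, the exact bound is \eqref{eq:log}. It is
already the exact bound if $ak$ is replaced by any given superlinear sequence.
\item If $d=1$, the three results hold for all well-posed problems.
\end{enumerate}
That \eqref{eq:log} suffices is the usual Gr\"onwall argument. The other
statements are new, as far as we know. We are not aware of an earlier theorem
deducing differentiable dependence from uniqueness for nonlinear equations in
these algebras, nor of an example separating the two.

The positive part of (i) replaces Gr\"onwall's inequality by Markov's inequality
for polynomials. We approximate the flow by polynomials and count their degree
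under composition, a device familiar from Yomdin's work on volume growth
\cite{Yom}. The counterexamples are instances of nonlinear stabilization of an
unstable linearization. In classical stability theory this phenomenon is known
as a Perron effect for time-varying systems, see \cite{LK}, and it has been
studied for maps in \cite{GTZ,RS}. Here we need more than stability of one
solution: every solution must withstand negligible errors committed at every
time, and the size of $\Lambda$ must be optimal. Three classical ideas enter our
construction. Its nested structure is reminiscent of Kakutani's weighted shift,
which is used in \cite{RS}. The recovery of a polynomial by rescaling near a
critical point is analogous to renormalization near a homoclinic tangency
\cite{PT}. The simulation of a map by an ODE with two registers is due to
Branicky \cite{Bra}.

Sec.~\ref{sec:basic} recalls the language of GSF. In Sec.~\ref{sec:ode} we
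prove that, under the stated bounds, uniqueness controls the linearized
equation. In Sec.~\ref{sec:control} we deduce the Pontryagin principle
(Thm.~\ref{thm:pos}), and in Sec.~\ref{sec:ex} we construct the counterexamples
(Thm.~\ref{thm:neg}). Apart from elementary properties of GSF and of classical
ODE, the only results we use without proof are Markov's inequality and Seeley's
extension theorem, both stated below.

\section{Basic notions}\label{sec:basic}

\subsubsection*{Generalized numbers and functions}

We refer to \cite[Sec.~2]{FGBL} and \cite{GKV} for details. Fix a net
$(\rho_{\eps})_{\eps\in(0,1]}$ in $(0,1]$ which tends to $0$ as $\eps\to0^{+}$. A
real net $(x_{\eps})$ is \emph{moderate} if, for some $N\in\N$,
$|x_{\eps}|\le\rho_{\eps}^{-N}$ for $\eps$ small. It is \emph{negligible} if, for
every $N\in\N$, $|x_{\eps}|\le\rho_{\eps}^{N}$ for $\eps$ small. Moderate nets
modulo negligible ones form the Robinson-Colombeau ring $\rti$. We set
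\[
\drho:=[\rho_{\eps}],\qquad\ell_{\eps}:=\log(\rho_{\eps}^{-1}),\qquad
\ell:=[\ell_{\eps}].
\]
The inequality $x\le y$ means that $x_{\eps}\le y_{\eps}$ for suitable
representatives, and $x<y$ means that $x+\drho^{m}\le y$ for some $m\in\N$. The
order is not total. The balls $B_{r}(c)$ with $r>0$ generate the \emph{sharp
topology}. A set $K\subseteq\rti^{n}$ is \emph{functionally compact} if it
consists of the classes of all nets $x_{\eps}\in K_{\eps}$, where the sets
$K_{\eps}\subseteq\R^{n}$ are compact and lie in balls of moderate radius around
the origin. It is \emph{solid} if it is also the closure of its sharp interior.

A GSF $f\in\gsf(X,Y)$ is a map $X\to Y$ of the form
$[x_{\eps}]\mapsto[f_{\eps}(x_{\eps})]$, where the $f_{\eps}$ are smooth and
$(\partial^{\alpha}f_{\eps}(x_{\eps}))$ is moderate for all $\alpha$ and all
$[x_{\eps}]\in X$. Compositions, derivatives and integrals are computed on
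representatives. For a GSF on an interval $[t_{1},t_{2}]$ we set
$\|f\|_{k}:=\max_{i\le k}\max_{t}|f^{(i)}(t)|\in\rti$.

In estimates on representatives we omit the index $\eps$. Such estimates are
always meant for $\eps$ small, where the threshold may depend on the standard
parameters fixed beforehand.

\begin{rem}\label{rem:basic}\
\begin{enumerate}
\item On a functionally compact set, each derivative of a net defining a GSF is
uniformly moderate, and pointwise equalities and inequalities between GSF hold
uniformly up to a negligible net. To see this, evaluate at a worst point for
each $\eps$. Hence a representative of a GSF solution of a Cauchy problem solves
the classical problems only up to uniformly negligible errors.
\item By Seeley's theorem \cite{See}, for a compact real interval there is a
linear extension operator from smooth functions on the interval to smooth
functions on $\R$ which is bounded in every $\mathcal{C}^{k}$ norm. So a net of
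smooth functions on such an interval defines a GSF if each derivative is
uniformly moderate. For classical solutions of $\dot x=f_{\eps}(t,x)$ whose graphs
stay in a functionally compact part of the domain of a GSF $f$, these bounds
follow by differentiating the equation.
\item If $f$ is a GSF on an interval of length at least $1$, and
$\|f\|_{1}\le C$ with $C>0$, then
\begin{equation}\label{eq:L2}
\int|f|^{2}\ge\frac{\|f\|_{0}^{3}}{8C}.
\end{equation}
Indeed, $|f|\ge\|f\|_{0}/2$ on an interval of length $\|f\|_{0}/(2C)$.
\end{enumerate}
\end{rem}

\subsubsection*{Affine order}

The definition of GSF does not restrict how fast the exponent in a moderateness
estimate grows with the order of the derivative. This growth will be decisive.

\begin{defn}\label{def:affine}
A GSF $\phi(t,q,u)$ has \emph{affine order in $q$} if there exists $a\in\N$ such
that $|\partial_{q}^{k}\phi|\le\drho^{-ak}$ on its domain for all $k\ge1$. Here
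$|\cdot|$ is the norm of multilinear maps.
\end{defn}

This is the growth condition of Delcroix's algebra of regular generalized
functions associated with affine sequences \cite[Ex.~1, Def.~2]{Del}. That
algebra contains all distributions under the usual embedding by a fixed
mollifier \cite[Prop.~4]{Del}. By the Leibniz and chain rules, bounds of this
type on functionally compact sets are preserved by sums, products and
compositions.

\section{Uniqueness and the linearized equation}\label{sec:ode}

In this section $f$ is a GSF from $[0,1]\times\overline{B_{\drho^{a}}(0)}$ to
$\rti^{d}$, where $a\in\N_{>0}$, defined by a net with $f_{\eps}(t,0)=0$. Our only
assumption on its dynamics is uniqueness:
\begin{equation}\tag{U}\label{U}
x=0\text{ is the only GSF on }[0,1]\text{ with }\|x\|_{0}\le\drho^{a},\quad
\dot x=f(t,x),\quad x(0)=0.
\end{equation}
This property is preserved if we increase $a$. We may therefore assume that
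\begin{equation}\label{eq:der}
|\partial_{x}^{k}f(t,x)|\le\rho^{-ak}\qquad(0\le t\le1,\ |x|\le\rho^{a})
\end{equation}
for $k=1,2$ and, if $f$ has affine order in $x$, for each fixed $k\ge1$. Set
$A(t):=\partial_{x}f(t,0)$, and let $\Phi(t,s)$ be the classical propagator:
$\partial_{t}\Phi(t,s)=A(t)\Phi(t,s)$, $\Phi(s,s)=\mathrm{Id}$. We say that $\Phi$
is \emph{moderate} if the net $\max_{0\le s\le t\le1}|\Phi(t,s)|$ is moderate.

We first turn \eqref{U} into an estimate.

\begin{defn}
For a fixed $\eps$, an \emph{$\eta$-solution} on $[0,\tau]\subseteq[0,1]$ is a
piecewise continuous map $x:[0,\tau]\to\R^{d}$ such that $|x|\le\rho^{a}$ and
\[
\Bigl|x(t)-\int_{0}^{t}f(s,x(s))\dd s\Bigr|\le\eta\qquad\forall t\in[0,\tau].
\]
\end{defn}

\begin{lem}\label{lem:stab}
Assume \eqref{U}. For every integer $m>a$ there is an integer $M\ge m$ such
that, for $\eps$ small, every $\rho^{M}$-solution on any $[0,\tau]$ satisfies
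$|x|\le\rho^{m}$.
\end{lem}

\begin{proof}
Otherwise there are a strictly decreasing sequence $\eps_{M}\to0$ and, for
$\eps=\eps_{M}$, an $\eta$-solution $x$ on some $[0,\tau]$ with $\eta=\rho^{M}$ and
$\sup|x|>\rho^{m}$. Along this sequence $\eta$ is negligible. We construct a
second solution in \eqref{U}.

Set $\zeta(t):=x(t)-\int_{0}^{t}f(s,x(s))\dd s$ for $t\le\tau$, and $\zeta(t):=0$
for $t>\tau$. Extend $f$ to a globally Lipschitz function of $x$ by composing it
with the projection onto the ball $|x|\le\rho^{a}$. For $\vartheta\in[0,1]$, the
equation
\[
x_{\vartheta}(t)=\vartheta\zeta(t)+\int_{0}^{t}f(s,x_{\vartheta}(s))\dd s
\]
has a unique solution on $[0,1]$, which is continuous in $\vartheta$ for the
uniform norm. We have $x_{0}=0$, and $x_{1}=x$ on $[0,\tau]$. Replacing $x$ by a
suitable $x_{\vartheta}$, we may thus assume that $\tau=1$ and $\sup|x|=\rho^{m}$.

Let $n:=\lceil\rho^{-a}\rceil$. For $0\le i\le n$, let $y_{i}$ be the classical
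solution of $\dot y=f(t,y)$ with $y_{i}(i/n)=x(i/n)$. By \eqref{eq:der} and
Gr\"onwall's inequality, it exists for all $t\in[0,1]$ with $|t-i/n|\le1/n$, and
there $|y_{i}|\le3\rho^{m}<\rho^{a}$ and $|y_{i}-x|\le6\eta$. Choose
$\psi\in\mathcal{D}((-1,1))$ with $\psi\ge0$ and
$\sum_{i\in\mathbb{Z}}\psi(\cdot-i)=1$, and set
$y(t):=\sum_{i=0}^{n}\psi(nt-i)y_{i}(t)$. Then $|y|\le\rho^{a}$, $|y-x|\le6\eta$,
and
\[
\Bigl|y(t)-\int_{0}^{t}f(s,y(s))\dd s\Bigr|\le7\eta+6\rho^{-a}\eta.
\]
Set $y:=0$ for all other $\eps$. Since $n$ is moderate, this net defines a GSF
by Rem.~\ref{rem:basic}.(ii). It solves the Cauchy problem in \eqref{U}, and it
is not zero because $\sup|y|\ge\rho^{m}-6\eta$ along the sequence.
\end{proof}

Lem.~\ref{lem:stab} gives no relation between $m$ and $M$, so it does not
directly bound a derivative. The bridge is Markov's inequality, see
\cite[Sec.~5.1]{BE}: \emph{if a real polynomial $\pi$ of degree at most $D$
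satisfies $|\pi|\le1$ on $[-1,1]$, then $|\pi'|\le D^{2}$ on $[-1,1]$}.

For a fixed $\eps$, call a closed subinterval of $[0,1]$ a \emph{$b$-interval} if
$|\Phi(t,s)|\le\rho^{-b}$ for all $s\le t$ in it.

\begin{lem}\label{lem:markov}
Assume \eqref{U} and that $f$ has affine order in $x$. For every $b\in\N$ there
is $b'\in\N$ such that, for $\eps$ small, every union of at most $2\ell$
consecutive $b$-intervals is a $b'$-interval.
\end{lem}

\begin{proof}
Set $c:=2a+b+2$ and $m:=c+b+1$, and take $M$ from Lem.~\ref{lem:stab}. These
integers do not depend on $\eps$. Let $A(t)x+R(t,x)$ be the Taylor polynomial of
degree $M$ of $f(t,\cdot)$ at $0$. For $|x|\le\rho^{c}$, \eqref{eq:der} yields
\begin{equation}\label{eq:taylor}
|f-Ax-R|\le\rho^{(c-a)(M+1)}\le\rho^{M+1},\qquad
|\partial_{x}R|\le\sum_{k=2}^{M}\frac{\rho^{-ak+c(k-1)}}{(k-1)!}
\le2\rho^{c-2a}\le\rho^{b+1}.
\end{equation}
This is the only use of affine order: it allows us to fix $c$ before $M$.

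We first approximate the flow on one $b$-interval $[s,s']$. Define polynomials
in $z\in\R^{d}$ by $P_{0}:=0$ and
\[
P_{i+1}(t,z):=\Phi(t,s)z+\int_{s}^{t}\Phi(t,t')R(t',P_{i}(t',z))\dd t'.
\]
For $|z|\le\rho^{m}$ we have $|P_{1}|\le\rho^{c+1}$. By \eqref{eq:taylor} and
induction, $|P_{i}|\le\rho^{c}$ and $|P_{i+1}-P_{i}|\le\rho^{c+1+i}$ on $[s,s']$.
The polynomial $P:=P_{M+1}$ has degree at most $M^{M}$, and
\[
P(s,z)=z,\qquad P(t,0)=0,\qquad\partial_{z}P(t,0)=\Phi(t,s).
\]
Since $\partial_{t}P=AP+R(t,P_{M})$, for $|z|\le\rho^{m}$ we obtain
\begin{equation}\label{eq:res}
|P|\le\rho^{c},\qquad|\partial_{t}P-f(t,P)|\le2\rho^{M+1}\le\rho^{M}/2.
\end{equation}

Now let $s\le t$ be two points of the given union. There are
$s=s_{0}\le\dots\le s_{n}=t$, with $n\le2\ell$, such that each $[s_{i-1},s_{i}]$ is
a $b$-interval. Let $P^{(i)}$ be the polynomial just constructed on it. Define
$x_{z}:=0$ on $[0,s)$, $x_{z}(s):=z$, and
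$x_{z}:=P^{(i)}(\cdot,x_{z}(s_{i-1}))$ on $[s_{i-1},s_{i}]$.

Let $|z|\le\rho^{M}/2$. We claim that $|x_{z}|\le\rho^{m}$ on $[0,s_{i}]$ for all
$i$. This is clear for $i=0$. If it holds for $i-1$, then \eqref{eq:res} applies
on each of the first $i$ intervals. The jump at $s$ and the integral of the
residual each contribute at most $\rho^{M}/2$, so $x_{z}$ is a
$\rho^{M}$-solution on $[0,s_{i}]$. Lem.~\ref{lem:stab} gives the claim for $i$.

Thus $z\mapsto x_{z}(t)$ is a polynomial map of degree at most $M^{Mn}$, it is
bounded by $1$ for $|z|\le\rho^{M}/2$, and its differential at $0$ is
$\Phi(t,s)$. Apply Markov's inequality to its scalar product with a unit vector,
restricted to a diameter of this ball. We get
\[
|\Phi(t,s)|\le2\rho^{-M}M^{2Mn}\le2\rho^{-M}e^{4M\ell\log M}
=2\rho^{-M-4M\log M}.
\]
Any integer $b'\ge1+M+4M\log M$ has the required property.
\end{proof}

\begin{thm}\label{thm:ode}
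Assume \eqref{U}, and set $\Lambda_{0}:=\bigl[\int_{0}^{1}|A_{\eps}(t)|\dd t\bigr]$.
Then $\Phi$ is moderate in each of the following cases:
\begin{enumerate}
\item $\Lambda_{0}\le N\ell$ for some $N\in\N$;
\item $f$ has affine order in $x$, and $\Lambda_{0}\le\ell^{N}$ for some $N\in\N$;
\item $d=1$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) This follows from $|\Phi(t,s)|\le\exp\int_{s}^{t}|A|$.

(ii) Divide $[0,1]$ into $\lceil\ell\rceil^{N}$ consecutive intervals, on each of
which $\int|A|\le2$. They are $1$-intervals. Join them in groups of
$\lceil\ell\rceil$ and apply Lem.~\ref{lem:markov}. After $N$ such steps, $[0,1]$
is a $b$-interval for some $b$ independent of $\eps$.

(iii) Take $M$ from Lem.~\ref{lem:stab} for $m=2a$. Let $x$ be zero before time
$s$, and from then on the classical solution with $x(s)=\rho^{M}$. As long as
$|x|\le\rho^{a}$, this is a $\rho^{M}$-solution, so $|x|\le\rho^{2a}$. Hence it
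exists up to time $1$, and it is positive after $s$. By \eqref{eq:der},
$|\dot x/x-A|\le\rho^{-2a}x\le1$. Therefore
$1\ge x(t)\ge e^{-1}\rho^{M}\Phi(t,s)>0$.
\end{proof}

\section{Optimal control problems}\label{sec:control}

Let $t_{1}<t_{2}$ and $r>0$ be generalized numbers, $q_{1}\in\rti^{d}$, and let
$K\subseteq\rti^{d'}$ be a solid functionally compact set. The state equation
$\phi$ and the Lagrangian $L$ are GSF on
$[t_{1},t_{2}]\times\overline{B_{r}(q_{1})}\times K$, with values in $\rti^{d}$
and $\rti$. As in \cite[Sec.~4]{FGBL}, $M_{K}$ and $L_{K}$ denote the maxima of
$|\phi|$ and $|\partial_{q}\phi|$ on this set. The controls are the elements of
$\mathcal{A}:=\gsf([t_{1},t_{2}],K)$.

\begin{defn}\label{def:wp}
The problem is \emph{well-posed} if for every $u\in\mathcal{A}$ there is exactly
one $q^{u}\in\gsf([t_{1},t_{2}],\overline{B_{r}(q_{1})})$ which solves
\begin{equation}\tag{CP}\label{CP}
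\dot q=\phi(t,q,u),\qquad q(t_{1})=q_{1}.
\end{equation}
In this case we set $I[u]:=\int_{t_{1}}^{t_{2}}L(t,q^{u},u)\dd t$, and we call
$v\in\mathcal{A}$:
\begin{enumerate}
\item \emph{interior} if, for some $\delta>0$ and all $t$, we have
$B_{\delta}(v(t))\subseteq K$ and $|q^{v}(t)-q_{1}|\le r-\delta$;
\item a \emph{local minimizer} if there are $\delta>0$ and $k\in\N$ such that
$I[v]\le I[u]$ for all $u\in\mathcal{A}$ with $\|u-v\|_{k}<\delta$.
\end{enumerate}
\end{defn}

The condition on $q^{v}$ in (i) is automatic if $(t_{2}-t_{1})M_{K}<r$. In
\cite{FGBL} the non-strict form of this inequality is assumed; we leave aside
states that touch the boundary.

\subsection{Weak Pontryagin maximum principle}

Let $\mathcal{H}(t,q,u,p):=L(t,q,u)+p\cdot\phi(t,q,u)$. Given a control $v$ and a
direction $\bar u\in\gsf([t_{1},t_{2}],\rti^{d'})$, the linearized and the adjoint
problems are
\begin{align}
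\dot{\bar q}&=\partial_{q}\phi\cdot\bar q+\partial_{u}\phi\cdot\bar u,
&\bar q(t_{1})&=0,\tag{LCP$_{1}$}\label{LCP1}\\
\dot p&=-\partial_{q}L-(\partial_{q}\phi)^{\mathrm{T}}p,
&p(t_{2})&=0,\tag{LCP$_{2}$}\label{LCP2}
\end{align}
where the derivatives are evaluated at $(t,q^{v}(t),v(t))$. We also set
\[
\Lambda_{v}:=\int_{t_{1}}^{t_{2}}|\partial_{q}\phi(t,q^{v},v)|\dd t
\le(t_{2}-t_{1})L_{K}.
\]

\begin{thm}\label{thm:pos}
Let $v$ be an interior control of a well-posed problem. Assume that, for some
$N\in\N$, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\Lambda_{v}\le N\ell$;
\item $\phi$ has affine order in $q$, and $\Lambda_{v}\le\ell^{N}$;
\item $d=1$.
\end{enumerate}
Then \eqref{LCP1} and \eqref{LCP2} have unique GSF solutions $\bar q$ and
$p^{v}$. For every direction $\bar u$ there are $C,\delta\in\rti_{>0}$ such that,
whenever $|h|<\delta$,
\begin{gather}
\|q^{v+h\bar u}-q^{v}\|_{0}\le C|h|,\qquad
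\|q^{v+h\bar u}-q^{v}-h\bar q\|_{0}\le Ch^{2},\label{eq:S}\\
\Bigl|I[v+h\bar u]-I[v]-h\int_{t_{1}}^{t_{2}}
\partial_{u}\mathcal{H}(t,q^{v},v,p^{v})\cdot\bar u\dd t\Bigr|\le Ch^{2}.
\label{eq:V}
\end{gather}
If $v$ is a local minimizer, then $\partial_{u}\mathcal{H}(t,q^{v},v,p^{v})=0$ on
$[t_{1},t_{2}]$.
\end{thm}

\begin{proof}
An affine change of time multiplies $\phi$ and $L$ by $t_{2}-t_{1}$, and preserves
$\Lambda_{v}$ and affine order. So we may assume that $[t_{1},t_{2}]=[0,1]$. On
representatives, set
\[
f(t,x):=\phi(t,q^{v}(t)+x,v(t))-\phi(t,q^{v}(t),v(t)).
\]
Since $v$ is interior and $q^{v}$ is unique, $f$ satisfies \eqref{U} for $a$
large. By Thm.~\ref{thm:ode}, $\Phi$ is moderate. The rest of the proof follows
the classical lines, as in \cite[Sec.~4.1]{FGBL}.

The nets
\[
\bar q(t):=\int_{0}^{t}\Phi(t,s)\,\partial_{u}\phi\cdot\bar u\dd s,\qquad
p^{v}(t):=\int_{t}^{1}\Phi(s,t)^{\mathrm{T}}\partial_{q}L\dd s
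\]
are moderate, and they define GSF solutions by Rem.~\ref{rem:basic}.(ii). By
variation of constants, negligible errors change them by negligible nets. This
proves uniqueness.

Choose a moderate net $C_{0}\ge1$ which bounds $|\Phi|$ and
$|\partial_{u}\phi\cdot\bar u|$. Since $v$ is interior, we can also require that,
for $|x|,|h|\le1/C_{0}$, the remainders of the first order Taylor formulas of
$\phi$ and $L$ at $(t,q^{v},v)$ with increment $(0,x,h\bar u)$ are at most
$C_{0}(|x|+|h|)^{2}$. Let $h$ be so small that $v+h\bar u\in\mathcal{A}$ and
$|h|\le C_{0}^{-4}/32$, and set $x:=q^{v+h\bar u}-q^{v}$. By variation of
constants there is a negligible net $\eta$ of positive reals such that
$|x(0)|\le\eta$ and
\begin{equation}\label{eq:boot}
|x(t)-h\bar q(t)|\le C_{0}\eta+C_{0}^{2}\Bigl(\sup_{[0,t]}|x|+|h|\Bigr)^{2}
\qquad\text{as long as }\sup_{[0,t]}|x|\le1/C_{0}.
\end{equation}
Put $\omega:=|h|+\eta\le C_{0}^{-4}/16$, and note that $|\bar q|\le C_{0}^{2}$. If
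$\sup_{[0,t]}|x|\le3C_{0}^{2}\omega$, then \eqref{eq:boot} applies and gives
$|x(t)|\le C_{0}^{2}\omega+16C_{0}^{6}\omega^{2}\le2C_{0}^{2}\omega$. By continuity,
$|x|\le2C_{0}^{2}\omega$ on all of $[0,1]$. Together with \eqref{eq:boot}, this
proves \eqref{eq:S}.

By Taylor's formula for $L$ and \eqref{eq:S}, $I[v+h\bar u]-I[v]$ differs from
$h\int(\partial_{q}L\cdot\bar q+\partial_{u}L\cdot\bar u)$ by at most $Ch^{2}$,
for a suitable $C$. Moreover,
$(p^{v}\cdot\bar q)^{\textstyle\cdot}
=-\partial_{q}L\cdot\bar q+p^{v}\cdot(\partial_{u}\phi\cdot\bar u)$, and
$p^{v}\cdot\bar q$ vanishes at both endpoints. This proves \eqref{eq:V}.

Finally, let $v$ be a local minimizer. Take
$\bar u:=\partial_{u}\mathcal{H}(\cdot,q^{v},v,p^{v})$ and $h:=-\drho^{n}$ in
\eqref{eq:V}. We get $\int|\bar u|^{2}\le C\drho^{n}$ for all large $n$, so
$\bar u=0$ by \eqref{eq:L2}.
\end{proof}

\section{Examples: the bounds cannot be improved}\label{sec:ex}

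\subsection{Cascades}

We first build the examples in discrete time. We look for a long composition of
maps of an interval which has a non-moderate derivative at $0$, although
negligible errors committed anywhere along it remain negligible.

Let $E\subseteq(0,1]$ be the set of terms of a strictly decreasing sequence
$\eps_{J}\to0$, to be chosen in the proof of Thm.~\ref{thm:neg}. We regard
$J\in\N_{>0}$ as a net on $E$ which tends to $+\infty$. Asymptotic statements
about $J$, and about the objects built from it, refer to $\eps\to0$ in $E$. In
particular, $\rho^{J}$ is negligible. We use two more nets: a scale $s$ with
$\rho/2\le s\le\rho$, and a gain $\sigma\in\{1,\rho^{-1}\}$.

\begin{defn}
A \emph{letter} is a smooth map $g:\R\to\R$ such that $g(0)=0$, $g'(0)>0$,
$|g|\le4/5$ on $[-1,1]$, and $|g'|\le15\sigma$ on $[-3,3]$. A \emph{word} is a
finite sequence $w=(g_{1},\dots,g_{n})$ of letters. Products and powers of words
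denote concatenation, and the leftmost letter acts first. The \emph{terminal
slopes} of $w$ are the products $\prod_{i>k}g_{i}'(0)$, $0\le k\le n$, and its
\emph{slope} is the product with $k=0$.

An \emph{$\eta$-orbit} of $w$ is a sequence $x_{0},\dots,x_{n}\in[-1,1]$ with
$|x_{k}-g_{k}(x_{k-1})|\le\eta$ for $1\le k\le n$. It is \emph{exact} if $\eta=0$.
A \emph{pseudo-orbit} of a net of words is a net of $\eta$-orbits with $\eta$
negligible.
\end{defn}

\begin{defn}\label{def:cascade}
A net of words is a \emph{cascade} if
\begin{enumerate}[label=(C\arabic*),start=0]
\item its terminal slopes are at least $1$, and its slope is at least
$\rho^{-J}$,
\end{enumerate}
and if, for each fixed $j\ge1$ and $\eps$ small, there is an index $k_{j}\le n$
such that:
\begin{enumerate}[label=(C\arabic*)]
\item any two pseudo-orbits with negligibly close initial points are negligibly
close, uniformly for $k\le k_{j}$;
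\item every pseudo-orbit satisfies $\max_{k\ge k_{j}}|x_{k}|\le\rho^{j-1}$ for
$\eps$ small;
\item the exact orbit with $x_{0}=s^{(j+1)^{2}}$ satisfies
$x_{k_{j}}\ge s^{j+1}/2$.
\end{enumerate}
\end{defn}

\subsection{A cascade of slowly growing length}

The building block is an amplifier with gain $\rho^{-1}$ which saturates at
height $\rho^{j}$. These amplifiers are not uniformly moderate in $j$, but they
become so after a strong attenuation. The attenuation can then be undone safely
by the amplifiers of level $j-1$.

\begin{lem}\label{lem:cascadeA}
Let $(N_{k})_{k\in\N}$ be a nondecreasing sequence with $N_{k}\ge k$ and
$N_{k}/k\to+\infty$. For $s=\rho$ and $\sigma=\rho^{-1}$ there is a cascade whose
length is a function $n(J)$, independent of $E$, and whose letters have $k$-th
derivatives $O(\rho^{-N_{k}})$, uniformly over the letters, for each $k$.
\end{lem}

\begin{proof}
Choose a smooth $\theta:\R\to\R$ with all derivatives bounded, such that
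$\theta(x)=x$ for $|x|\le1/2$, $|\theta|\le4/5$ and $|\theta'|\le1$. Set
$G_{j}(x):=\rho^{j}\theta(\rho^{-j-1}x)$. Then
\begin{equation}\label{eq:G}
|G_{j}|\le\rho^{j},\qquad|G_{j}'|\le\rho^{-1},\qquad
G_{j}(x)=x/\rho\quad\text{if }|x|\le\rho^{j+1}/2.
\end{equation}
Since $N_{k}/k\to+\infty$, there are integers $\nu_{j}\ge1$ with
$\nu_{j}\ge k(j+1)-N_{k}$ for all $k$. The maps $G_{0}$ and
$\rho^{\nu_{j}}G_{j}$, $j\ge1$, are letters with the required derivative bounds.
Define
\[
V_{0}:=(G_{0}),\qquad V_{j}:=(\rho^{\nu_{j}}G_{j})\,V_{j-1}^{\nu_{j}},\qquad
w:=V_{1}^{2}V_{2}^{4}\cdots V_{J}^{2J},
\]
and let $k_{j}$ be the length of $V_{1}^{2}\cdots V_{j}^{2j}$.

We claim that an exact orbit of $V_{j}$ ends at $G_{j}(x_{0})$ and satisfies
\begin{equation}\label{eq:mono}
|x_{k}|\le|G_{j}(x_{0})|\qquad\forall k\ge1.
\end{equation}
This is clear for $j=0$. For $j\ge1$, the first letter of $V_{j}$ gives
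$\rho^{\nu_{j}}G_{j}(x_{0})$. If $i\ge1$, then
$|\rho^{i}G_{j}(x_{0})|\le\rho^{j}/2$. By induction and \eqref{eq:G}, $V_{j-1}$
takes this point to $\rho^{i-1}G_{j}(x_{0})$, and no intermediate value is larger
in modulus. The claim follows.

The slope of $V_{j}$ is $\rho^{-1}$. Dividing \eqref{eq:mono} by $|x_{0}|$ and
letting $x_{0}\to0$, we see that its terminal slopes are at least $1$. This gives
(C0). Property (C1) holds because $k_{j}$ does not depend on $\eps$ and all
letters are $\rho^{-1}$-Lipschitz.

The index $k_{j}$ ends a copy of $V_{j}$. What follows is a concatenation of
copies of $V_{j}$ and of single letters $\rho^{\nu_{i}}G_{i}$ with $i>j$. These
pieces have bounded length. So on each of them a pseudo-orbit is negligibly
close, uniformly over the pieces, to the exact orbit starting from the same
point. After the first letter of the piece, that exact orbit is bounded by
$\rho^{j}$. This gives (C2).

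Finally, on the exact orbit of $\rho^{(j+1)^{2}}$, each of the first $j(j+1)$
factors $V_{i}$ of $w$ receives an input at most $\rho^{j+2}$ and multiplies it by
$\rho^{-1}$. Hence $x_{k_{j}}=\rho^{j+1}$, which gives (C3).
\end{proof}

\subsection{A cascade of cubic polynomials}

With affine order we can no longer hide a saturation at scale $\rho^{j}$ inside a
letter. It has to be produced by the dynamics, and each new scale will cost a
factor $O(\ell)$ in length. This matches Lem.~\ref{lem:markov}. Set
\[
\mu:=5/4,\qquad\nu:=\lceil\ell/\log\mu\rceil,\qquad s:=\mu^{-\nu},\qquad
\sigma:=1.
\]
For $0<\alpha\le\mu$ and $\delta\ge0$, let $\mathcal{F}(\alpha,\delta)$ be the set
of smooth real maps $g$ on $[-1,1]$ such that
\[
g(0)=0,\qquad\bigl|g'(x)-\alpha+\tfrac32x^{2}\bigr|\le\delta x^{2}.
\]
If $\delta\le1/10$, integration gives
$\alpha-\frac{8}{15}x^{2}\le g(x)/x\le\alpha-\frac{7}{15}x^{2}$. The maximum of
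$\mu x-\frac{7}{15}x^{3}$ on $[0,1]$ is $\frac56\sqrt{25/28}<\frac45$. Therefore
\begin{gather}
|g|\le\tfrac45,\qquad|g'|\le2,\qquad|g(x)|\le\max(\alpha,\mu^{-1})|x|,
\label{eq:F1}\\
1-x^{2}\le\frac{g(x)}{\alpha x}\le1\qquad\text{if }\alpha=\mu^{\pm1},\ x\ne0.
\label{eq:F2}
\end{gather}

\begin{lem}\label{lem:renorm}
Let $\delta\le1/10$, $s\le1/4$, $0<\alpha\le\mu$,
$g\in\mathcal{F}(\alpha s^{2},\delta)$ and $T\in\mathcal{F}(\mu,\delta)$. For
$|x|\le1$ set $y_{i}(x):=T^{i}(g(sx))$. Then $|y_{i}(x)|\le2s|x|$ for
$0\le i\le2\nu$, and $s^{-1}y_{2\nu}\in\mathcal{F}(\alpha,\delta+30s^{2})$.
\end{lem}

\begin{proof}
We have $g'(sx)=s^{2}b(x)$, where $|b(x)-\alpha+\frac32x^{2}|\le\delta x^{2}$ and
hence $|b|\le2$. So $|y_{0}|\le2s^{3}|x|$. By \eqref{eq:F1},
$|y_{i}|\le2\mu^{i}s^{3}|x|\le2s|x|$. Next, $T'(y_{i})=\mu(1-\vartheta_{i})$ with
$0\le\vartheta_{i}\le2y_{i}^{2}\le1$, and
\[
\sum_{i<2\nu}\vartheta_{i}\le8s^{6}x^{2}\frac{\mu^{4\nu}}{\mu^{2}-1}
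\le15s^{2}x^{2}.
\]
By the chain rule, $(s^{-1}y_{2\nu})'(x)=b(x)\prod_{i<2\nu}(1-\vartheta_{i})$.
This differs from $b(x)$ by at most $30s^{2}x^{2}$.
\end{proof}

For $0<\alpha\le\mu$, the polynomial $\alpha x-x^{3}/2$ is a letter and belongs to
$\mathcal{F}(\alpha,0)$. We define the \emph{$j$-blocks} $W_{j}(\alpha)$ by
\begin{equation}\label{eq:W}
W_{0}(\alpha):=(\alpha x-x^{3}/2),\qquad
W_{j+1}(\alpha):=W_{j}(\alpha s^{2})\,W_{j}(\mu)^{2\nu}.
\end{equation}
Let $G_{j,\alpha}$ be the composition of the letters of $W_{j}(\alpha)$, and let
$U_{j}:=[-s^{j},s^{j}]$. For fixed $j$, Lem.~\ref{lem:renorm} and induction give
\begin{equation}\label{eq:self}
s^{-j}G_{j,\alpha}(s^{j}\,\cdot)\in\mathcal{F}(\alpha,30js^{2})
\subseteq\mathcal{F}(\alpha,1/10)\qquad\forall\alpha\in(0,\mu].
\end{equation}
In particular, $G_{j,\alpha}$ is $2$-Lipschitz on $U_{j}$ and maps $U_{j}$ into
$\frac45U_{j}$.

\begin{lem}\label{lem:blocks}
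Define moderate nets by $\kappa_{0}:=2$ and $\kappa_{j+1}:=2^{2\nu+1}\kappa_{j}^{2}$.
Fix $j$, let $\eps$ be small, and let $\kappa_{j}\eta\le s^{j}/5$. Consider an
$\eta$-orbit $(x_{k})$ and an exact orbit $(y_{k})$, both starting in $U_{j}$.
\begin{enumerate}
\item Along one $j$-block, $|y_{k}|\le2^{j+1}|y_{0}|$ and
$|x_{k}-y_{k}|\le\kappa_{j}(|x_{0}-y_{0}|+\eta)$.
\item Along a concatenation of any number $m$ of $j$-blocks, both orbits lie in
$U_{j}$ at the end of each block, and
$|x_{k}-y_{k}|\le2^{m}\kappa_{j}^{2}(|x_{0}-y_{0}|+\eta)$ for all $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Each $\kappa_{j}$ is moderate because $\nu=O(\ell)$. For $j=0$, (i) follows from
\eqref{eq:F1}.

Assume (i) for $j$. Compare $(x_{k})$ along one block with the exact orbit from
the same point. If the block is entered at $x\in U_{j}$, it is left within
distance $\kappa_{j}\eta\le s^{j}/5$ of $G_{j,\alpha}(x)\in\frac45U_{j}$, hence in
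$U_{j}$. The distances $\Delta_{i}$ between our two orbits after $i$ blocks thus
satisfy $\Delta_{i+1}\le2\Delta_{i}+\kappa_{j}\eta$. So
$\Delta_{i}\le2^{i}(\Delta_{0}+\kappa_{j}\eta)$. Applying (i) inside each block
gives (ii) for $j$.

A $(j+1)$-block consists of $2\nu+1$ $j$-blocks, so (ii) gives the second
inequality of (i) for $j+1$. If $y_{0}\in U_{j+1}$, then by
Lem.~\ref{lem:renorm} each of these $j$-blocks is entered at a point of modulus
at most $2|y_{0}|$. This gives the first inequality for $j+1$.
\end{proof}

\begin{lem}\label{lem:cascadeB}
Set $S_{j}:=W_{j-1}(\mu^{-1})^{2\nu}\,W_{j}(\mu)^{2(j+1)\nu}$. Then
$w:=S_{1}S_{2}\cdots S_{J}$ is a cascade of length $n\le J(J+2)(10\ell)^{J+1}$.
\end{lem}

\begin{proof}
A $j$-block has length $(2\nu+1)^{j}$, and $2\nu+1\le10\ell$. This gives the bound
on $n$. Let $k_{j}$ be the length of $S_{1}\cdots S_{j}$.

(C0). By \eqref{eq:W} and induction, $W_{j}(\alpha)$ has slope $\alpha$ and
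terminal slopes at least $\min(1,\alpha)$. Indeed, a terminal slope of
$W_{j+1}(\alpha)$ that starts in the first $j$-block is at least
$\alpha s^{2}\mu^{2\nu}=\alpha$, and the others are at least $1$. Hence $S_{j}$ has
slope $s^{2}s^{-2(j+1)}=s^{-2j}$ and terminal slopes at least $1$. The slope of
$S_{1}\cdots S_{j}$ is $s^{-j(j+1)}$.

(C1). It suffices to compare a pseudo-orbit with an exact orbit. Suppose that
they enter $S_{i}$, where $i\le j$, at negligibly close points of $U_{i-1}$; this
is the case for $i=1$. The first factor of $S_{i}$ consists of $O(\ell)$ blocks of
level $i-1$. Since $2^{O(\ell)}$ is moderate, the two orbits stay negligibly close
along it by Lem.~\ref{lem:blocks}.(ii). By \eqref{eq:F1} and \eqref{eq:self}, the
exact orbit leaves this factor in $\mu^{-2\nu}U_{i-1}=U_{i+1}$, so both leave it
in $U_{i}$. The second factor consists of $O(\ell)$ blocks of level $i$. By the
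same lemma, the orbits stay negligibly close along it and leave it in $U_{i}$.

(C2). We have just seen that $x_{k_{j}}\in U_{j}$. The word $S_{j+1}\cdots S_{J}$
is a concatenation of $j$-blocks. By Lem.~\ref{lem:blocks}.(ii), each of them is
entered in $U_{j}$. By Lem.~\ref{lem:blocks}.(i),
$|x_{k}|\le2^{j+1}s^{j}+\kappa_{j}\eta\le\rho^{j-1}$ inside it.

(C3). If each letter is replaced by its linear part, the orbit of
$s^{(j+1)^{2}}$ reaches $s^{j+1}$ at the index $k_{j}$. It is never larger before,
because the terminal slopes of $S_{1}\cdots S_{j}$ are at least $1$. This word
consists of $O(\ell)$ blocks $W_{i}(\mu^{\pm1})$ with $i\le j$. By \eqref{eq:F2}
and \eqref{eq:self}, on $(0,s^{j+1}]$ the ratio between such a block and its
linear part lies in $[1-s^{2},1]$. By induction over the blocks,
$x_{k_{j}}\ge(1-s^{2})^{O(\ell)}s^{j+1}\ge s^{j+1}/2$.
\end{proof}

\subsection{From cascades to control problems}

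Fix $\beta\in\mathcal{D}((0,1))$ with $\beta\ge0$ and $\int\beta=1$, and
$\chi\in\mathcal{D}((-3,3)^{2})$ with $\chi=1$ on $[-2,2]^{2}$. We take
\begin{equation}\label{eq:data}
\begin{gathered}
[t_{1},t_{2}]=[0,3],\qquad q=(x,y),\qquad q_{1}=0,\qquad r=\drho^{-1},\qquad
K=[-\tfrac12,\tfrac12],\\
L(t,q,u)=u^{2}+(x-\beta(t-2))^{2}+y^{2}.
\end{gathered}
\end{equation}
Thus $L$ is an ordinary quadratic tracking cost. Let $(g_{1},\dots,g_{n})$ be a
cascade. Divide $[1,2]$ into $3n$ equal intervals, and let
$\beta_{i}(t):=3n\beta(3n(t-1)-i+1)$ be the rescaled copy of $\beta$ on the $i$-th
one. Set $\lambda:=J\ell$ and $\tau_{k}:=1+k/n$. For $\eps\in E$, we define
$\phi_{\eps}$ as the right hand side of
\begin{equation}\label{eq:sys}
\begin{cases}
\dot x=\beta(t)u+\chi(x,y)\displaystyle\sum_{k=1}^{n}
\bigl(\lambda\beta_{3k-1}(t)(y-x)+(\log\sigma)\beta_{3k}(t)x\bigr),\\[10pt]
\dot y=\chi(x,y)\displaystyle\sum_{k=1}^{n}
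\lambda\beta_{3k-2}(t)\bigl(\sigma^{-1}g_{k}(x)-y\bigr).
\end{cases}
\end{equation}
For $\eps\notin E$ we set $\phi_{\eps}:=0$. The $\beta_{i}$ have disjoint supports,
and $\log\sigma\le\lambda$. So there is a real constant $c_{0}$, depending only on
$\beta$ and $\chi$, such that
\begin{equation}\label{eq:size}
|\phi_{\eps}|,\ |\partial_{q}\phi_{\eps}|\le c_{0}\,nJ\ell\qquad
(\eps\in E,\ |u|\le1).
\end{equation}

\begin{thm}\label{thm:real}
Assume that $nJ\ell=e^{o(\ell)}$. Assume also that, for a nondecreasing sequence
$N_{k}\ge0$ and each $k$, the $k$-th derivatives of the letters are uniformly
$O(\rho^{-N_{k}})$ on $[-3,3]$. Then \eqref{eq:sys} defines a GSF $\phi$ with
$3M_{K}<r$ and $|\partial_{q}^{k}\phi|\le\drho^{-N_{k}-1}$ for all $k$. Moreover:
\begin{enumerate}
\item The problem \eqref{eq:data}, \eqref{eq:sys} is well-posed, and all its
states take values in $[-2,2]^{2}$.
\item The control $v=0$ is interior, and it is the unique global minimizer of
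$I$.
\item Let $\bar u:=\beta/\int\beta^{2}$. There are no $\alpha\in\R_{>0}$ and
$C,\delta\in\rti_{>0}$ for which either of the estimates
\[
\|q^{h\bar u}-q^{0}\|_{0}\le C|h|^{\alpha},\qquad
|I[h\bar u]-I[0]|\le C|h|^{\alpha}
\]
holds for all $|h|<\delta$.
\item The adjoint problem \eqref{LCP2} at $v=0$ has no GSF solution.
\end{enumerate}
\end{thm}

\begin{proof}
Each time derivative of $\phi_{\eps}$ brings a factor $O(n)$, and every fixed
power of $nJ\ell$ is $o(\rho^{-1})$. With \eqref{eq:size}, this gives the first
assertions. Below we only consider $\eps\in E$, because for the other $\eps$ every
solution is negligible.

We begin with a single step. Let $(x,y)$ solve \eqref{eq:sys} on
$[\tau_{k-1},\tau_{k}]$ up to a negligible error $\eta$, starting at
$(x_{*},y_{*})\in[-1,1]^{2}$. Put $\gamma:=\sigma^{-1}g_{k}(x_{*})$ and
$B_{i}(t):=\int_{0}^{t}\beta_{i}$. On the three thirds of this interval, $(x,y)$ is
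equal respectively to
\begin{equation}\label{eq:step}
\bigl(x_{*},\ \gamma+e^{-\lambda B_{3k-2}}(y_{*}-\gamma)\bigr),\qquad
\bigl(\gamma+e^{-\lambda B_{3k-1}}(x_{*}-\gamma),\ \gamma\bigr),\qquad
\bigl(\sigma^{B_{3k}}\gamma,\ \gamma\bigr),
\end{equation}
up to an error $O(\sigma(\eta+\rho^{J}))$ with an absolute constant. Indeed, as
long as $\chi=1$, on each third one coordinate changes by at most $\eta$, and the
other solves a scalar linear equation. On the first two thirds, variation of
constants gives \eqref{eq:step} because $|\sigma^{-1}g_{k}'|\le15$,
$e^{-\lambda}=\rho^{J}$ and
\[
\int_{0}^{t}\lambda\beta_{i}(t')e^{-\lambda(B_{i}(t)-B_{i}(t'))}\dd t'\le1.
\]
On the last third, errors are multiplied at most by $\sigma$. The points
\eqref{eq:step} lie in $[-1,1]^{2}$, so the solution never leaves $[-2,2]^{2}$,
where $\chi=1$. It ends negligibly close to $g_{k}(x_{*})(1,\sigma^{-1})$, and
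hence in $[-1,1]^{2}$, because $|g_{k}(x_{*})|\le4/5$.

(i) Let $u\in\mathcal{A}$, and let a net $q=(x,y)$ solve \eqref{CP} up to
negligible errors. On $[0,1]$ it is negligibly close to
$(\int_{0}^{t}\beta u,0)$. By induction on $k$, the previous paragraph applies to
every step. Thus $x_{k}:=x(\tau_{k})$ is a pseudo-orbit of the cascade, and
$y(\tau_{k})$ is negligibly close to $x_{k}/\sigma$, uniformly for $k\ge1$. On
$[2,3]$, $q$ is constant up to a negligible error. In particular, the classical
solutions stay in $[-2,2]^{2}$, and they define a GSF solution by
Rem.~\ref{rem:basic}.(ii).

Now consider two GSF solutions. By (C1) and (C2), their pseudo-orbits differ
uniformly by at most $2\rho^{j-1}$, for each fixed $j$. So they are uniformly
negligibly close. The expressions \eqref{eq:step} are $O(\sigma)$-Lipschitz in
$(x_{*},y_{*})$, so the two solutions are negligibly close at all times.

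(ii) By (C2), $x_{n}$ is negligible, so $q^{u}=0$ on $[2,3]$ for every $u$. Since
$q^{0}=0$, the control $0$ is interior, and
\begin{equation}\label{eq:cost}
I[u]-I[0]=\int_{0}^{3}\bigl(u^{2}+|q^{u}|^{2}\bigr)\dd t\ge0.
\end{equation}
By \eqref{eq:L2}, equality holds only if $u=0$.

(iii) Let $h_{j}$ be the class of the net equal to $s^{(j+1)^{2}}$ on $E$ and to
$\rho^{(j+1)^{2}}$ elsewhere. Then $h_{j}\to0$ in the sharp topology, and
$\int\beta h_{j}\bar u=h_{j}$. By (C1) and (C3), on $E$ we have
$\|q^{h_{j}\bar u}\|_{0}\ge s^{j+1}/3$. Since
$\|q^{h_{j}\bar u}\|_{1}\le\drho^{-1}$, \eqref{eq:L2} and \eqref{eq:cost} give
$I[h_{j}\bar u]-I[0]\ge\rho^{2}s^{3(j+1)}$ on $E$. Recall that
$\rho/2\le s\le\rho$. The exponents in these lower bounds are linear in $j$,
whereas the exponent of $h_{j}^{\alpha}$ is quadratic. So both estimates fail at
$h=h_{j}$ for large $j$.

(iv) Suppose that $p$ is a GSF solution. Along $q^{0}=0$ we have
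$\partial_{q}L=(-2\beta(t-2),0)$. Hence $p(2)=(-2,0)$, and on $[1,2]$ the function
$p$ solves the homogeneous adjoint equation. Set
\[
\xi_{k}:=\Bigl(\prod_{i>k}g_{i}'(0)\Bigr)^{-1},\qquad
z_{k}:=\xi_{k}(1,\sigma^{-1}).
\]
By (C0), $0<\xi_{k}\le1$ and $\xi_{0}\le\rho^{J}$. Also $\xi_{n}=1$ and
$\xi_{k}=g_{k}'(0)\xi_{k-1}$. Let $z$ be the classical solution of
$\dot z=\partial_{q}\phi_{\eps}(t,0,0)z$ on $[\tau_{k-1},\tau_{k}]$ with
$z(\tau_{k-1})=z_{k-1}$. Formula \eqref{eq:step} applies with $g_{k}$ replaced by
its linear part. It shows that $|z|\le2$ and
$z(\tau_{k})=z_{k}+O(\sigma\rho^{J})$. The derivative of $p\cdot z$ is negligible
and $p$ is moderate, so
\[
p(\tau_{k})\cdot z_{k}-p(\tau_{k-1})\cdot z_{k-1}
\]
is negligible, uniformly in $k$. Since $n$ is moderate, we can sum over $k$ and
conclude that $p(2)\cdot z_{n}-p(1)\cdot z_{0}$ is negligible on $E$. But up to
negligible nets the first term is $-2$ and the second is $0$, a contradiction.
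\end{proof}

By (iii), stability of order 1 and of order 2 both fail at the minimizer. Moreover
$I$ has no incremental ratio there in the sense of \cite[Sec.~4.1]{FGBL}, since
one would give $|I[h\bar u]-I[0]|\le C|h|$ for small $h$. By (iv), the minimizer
is not part of any weak Pontryagin extremal.

\subsection{The exact thresholds}

\begin{thm}\label{thm:neg}
Let $\Lambda\in\rti$, $\Lambda\ge0$.
\begin{enumerate}
\item Assume that $\Lambda\le N\ell$ is false for every $N\in\N$. Let $(N_{k})$ be
any nondecreasing sequence with $N_{k}\ge k$ and $N_{k}/k\to+\infty$. Then there
is a state equation $\phi$, affine in $u$, for which the problem \eqref{eq:data}
satisfies
\[
(t_{2}-t_{1})L_{K}\le\Lambda,\qquad(t_{2}-t_{1})M_{K}<r,\qquad
|\partial_{q}^{k}\phi|\le\drho^{-N_{k}-1}\quad\forall k,
\]
and has the properties (i)--(iv) of Thm.~\ref{thm:real}.
\item Assume that $\Lambda\le\ell^{N}$ is false for every $N\in\N$. Then the same
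conclusion holds with $N_{k}=0$, so that $\phi$ has affine order in $q$. In
addition, $\phi$ is a polynomial of degree at most $3$ in $q$ on $[-2,2]^{2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose a representative $\Lambda_{\eps}\ge0$. By \eqref{eq:size} and
Thm.~\ref{thm:real}, it suffices to choose $E$ so that
$3c_{0}nJ\ell\le\Lambda_{\eps}$ and $nJ\ell=e^{o(\ell)}$ on $E$.

(i) Use the cascade of Lem.~\ref{lem:cascadeA}. For every $N$ there are
arbitrarily small $\eps$ with $\Lambda_{\eps}>N\ell_{\eps}$. So we can choose
$\eps_{J}\downarrow0$ such that $\Lambda_{\eps}\ge3c_{0}n(J)J\ell_{\eps}$ and
$n(J)J\le\ell_{\eps}$ for $\eps=\eps_{J}$. Then $nJ\ell\le\ell^{2}$.

(ii) Use the cascade of Lem.~\ref{lem:cascadeB}. Choose $\eps_{J}\downarrow0$ such
that $\Lambda_{\eps}\ge\ell_{\eps}^{2J+6}$ and $J^{2}\le\ell_{\eps}$ for
$\eps=\eps_{J}$. For $\eps$ small,
\[
3c_{0}nJ\ell\le3c_{0}J^{2}(J+2)\,\ell\,(10\ell)^{J+1}\le\ell^{2J+6}
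\le e^{(2\sqrt{\ell}+6)\log\ell}=e^{o(\ell)}.\qedhere
\]
\end{proof}

Call $\Lambda\ge0$ \emph{sufficient} for a class of state equations if the
following holds. In every well-posed problem of that class with
$(t_{2}-t_{1})L_{K}\le\Lambda$, every interior local minimizer $v$ admits a GSF
solution $p$ of \eqref{LCP2} with $\partial_{u}\mathcal{H}(t,q^{v},v,p)=0$.

\begin{cor}[Exact range of the weak Pontryagin maximum principle]\label{cor:main}
If $d=1$, every $\Lambda$ is sufficient for all GSF. If $d\ge2$, then:
\begin{enumerate}
\item $\Lambda$ is sufficient for all GSF if and only if $\Lambda\le N\ell$ for
some $N\in\N$;
\item $\Lambda$ is sufficient for all GSF of affine order in $q$ if and only if
$\Lambda\le\ell^{N}$ for some $N\in\N$.
\end{enumerate}
The thresholds for the stability estimates \eqref{eq:S} and for the first
variation formula \eqref{eq:V} at interior controls are the same.
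\end{cor}

\begin{proof}
Combine Thm.~\ref{thm:pos} and Thm.~\ref{thm:neg}. If $d>2$, add to
\eqref{eq:sys} $d-2$ state variables with zero derivative.
\end{proof}

\section{Conclusions}

For well-posed problems, interior minimizers and arbitrary GSF in dimension at
least two, the logarithmic condition of \cite{FGBL} is exactly the right one.
Its optimality, however, rests on state equations whose order of growth is
superlinear in the order of the derivative. For equations of affine order, the
constant $N$ can be moved from the factor to the exponent, and no further. The
two halves of this statement reflect one mechanism: Markov's inequality absorbs
one factor $\ell$ at a time, and each new scale of saturation in a cubic cascade
costs one factor $\ell$.

Thm.~\ref{thm:ode} involves no cost functional, so the same thresholds describe
when uniqueness for a generalized ODE guarantees a moderate linearization. Below
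them, any proof of uniqueness also justifies the linearized and the adjoint
equations. Above them, these equations have to be examined separately, even if
the nonlinear problem is well-posed and has a unique minimizer.

\end{document}
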